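# Sharp Limits of Unlabeled Compressed Sensing with Designed Matrices, Attained in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $R\times M$ matrix with i.i.d. entries from $N\sim\delta R$ linear measurements of its columns, observed in Gaussian noise of variance $\sigma^2$ after an unknown permutation of all rows. The sensing matrix may be designed, subject to row norms of at most $1+o(1)$.

At fixed $\sigma$ and $M\sim\mu\ln N$, we give a spatially coupled matrix and a message passing decoder for sub-Gaussian priors with a Lipschitz posterior mean. Above an explicit threshold on $\mu$, the decoder recovers almost all labels and approaches the error given by the replica formula for *labeled* compressed sensing. Below this threshold, no algorithm can recover the labels of an i.i.d. Gaussian matrix. For the Gaussian prior, we find the least mean-squared error over all matrices and decoders.

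For $1\le M=o(\ln N)$, $\sigma=N^{-\beta/M}$, and discrete-continuous priors of information dimension $d\ne\delta$, we find the optimal error exponent. In particular, error $O(\sigma^2)$ is attainable if $\delta(1-1/\beta)>d$, and unattainable if this inequality is reversed. All our decoders run in polynomial time.

## I. Introduction

### A. Background and motivation

In unlabeled compressed sensing with multiple measurement vectors (MMV), one knows $A\in\mathbb R^{N\times R}$ and must estimate $X\in\mathbb R^{R\times M}$ from

$$Y=U(AX+W).\tag{1}$$

The permutation matrix $U$ is uniform, and $W$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries. The entries of $X$ are i.i.d. from a known sub-Gaussian prior $p$ with mean 0 and variance 1. These three matrices are independent.

Akrout, Mezghani and Bellili [1] proposed an approximate message passing (AMP) algorithm for this model, with a non-rigorous state evolution and numerical phase diagrams. They left open the removal of their large-dimension requirement, which includes large $M$. Their work raises three questions:

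- Where is the boundary of the detectability region?
- When can message passing do as well as if the labels were known?
- What is possible with few measurement vectors, or only one?

We address these questions when the sensing matrix can be chosen, as in the information theory of labeled compressed sensing [11], [13].

Throughout, $N/R\to\delta\in(0,\infty)$. A possibly random matrix $A$ is *admissible* if it is independent of $(X,W,U)$ and its rows satisfy $\max_i\|a_i\|\le1+o(1)$. A random matrix that meets this bound with high probability is replaced by zero on the exceptional event. We consider two regimes:

- **Regime A:** $\sigma>0$ is fixed and $M/\ln N\to\mu\in(0,\infty)$.
- **Regime B:** $1\le M=o(\ln N)$ and $\sigma=N^{-\beta/M}$, with $\beta>0$ fixed.

The error of an estimate is $\mathcal E=\|\hat X-X\|_F^2/(RM)$. A decoder *recovers the labels* if it places all but $o(N)$ rows correctly.

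### B. Related work

*1) Single measurement vector.* Noiseless uniqueness was established in [2]. Statistical limits for Gaussian matrices appear in [3], [4], and for sparse signals in [6]. The lattice algorithm of [5] is efficient, but it needs noiseless data and $N>R$.

*2) Multiple measurement vectors.* For a Gaussian matrix, maximum likelihood succeeds at constant signal-to-noise ratio (SNR) once the signal has stable rank of order $\ln N$ [7]. Efficient matching at constant SNR is known when $M=R$ and $X$ is orthogonal [8], and for related geometric graphs [9]. When $M\ll R$ and $X$ is a random orthonormal frame, low-degree polynomials fail even at detection [10]. This is evidence that i.i.d. matrices are unsuitable when $M=O(\ln N)$ and $R\asymp N$. We know of no earlier efficient method that attains a sharp limit for (1) in this range.

*3) Ideas we use.* Spatial coupling reaches the limits of labeled compressed sensing [12]–[14]. Our saturation argument adapts the potential method of [15]. The expression "capacity minus indexing cost" comes from the shuffling channel of [17], whose capacity for substitution noise was determined in [18]. We prove the Gaussian upper bound that we need directly. Reassembling unordered fragments through redundancy is used in unsourced random access [19], and prediction with gating is standard in tracking [20]. Building frames from interlacing spectra is the method of [21].

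Unlike a channel encoder, a sensing matrix acts linearly, and in the same way on every column. It can neither quantize the signal nor write an index into a row.

### C. Contributions

In Regime A, put

$$C=\tfrac12\ln(1+\sigma^{-2})-\frac1\mu .$$

For $x\sim p$ and an independent standard normal $g$, let $I(\lambda)=I(x;\sqrt\lambda x+g)$. Let $\operatorname{mmse}(\lambda)=2I'(\lambda)$ be the corresponding minimum mean-squared error. For $P\in(0,1]$ and $\psi\in[0,1]$, define

$$J(\psi)=\sup_{\lambda\ge0}\Big[I(\lambda)-\frac{\lambda\psi}2\Big],\qquad \Phi_P(\psi)=\frac\delta2\ln\Big(1+\frac{P\psi}{\sigma^2}\Big)+J(\psi).$$

Let $\mathcal I_P=\min\Phi_P$, and let $\psi_P$ be the largest minimizer.

These are the replica quantities of the labeled problem. If $A$ has i.i.d. $\mathcal N(0,P/R)$ entries, then $I(X;AX+W\mid A)/(RM)\to\mathcal I_P$. If the minimizer is unique, the labeled Bayes error tends to $\psi_P$ [16].

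Since $J(\psi)=o(1-\psi)$ as $\psi\uparrow1$, we have $\psi_P<1$ and $\mathcal I_P<\Phi_P(1)$. Hence

$$\mu_*=\Big[\tfrac12\ln(1+\sigma^{-2})-\mathcal I_1/\delta\Big]^{-1}$$

is finite and positive.

**Theorem 1 (message passing threshold).** *Consider Regime A. Assume that $\eta_\lambda(u)=\mathbb E[x\mid x+\lambda^{-1/2}g=u]$ is Lipschitz for each $\lambda>0$.*

*(a) Suppose $\mathcal I_P<\delta C$. For every $\varepsilon>0$, some admissible matrix and decoder recover the labels in time $O(N^2\ln N)$, with $\limsup\mathbb E\mathcal E\le\psi_P+\varepsilon$. If $\mu>\mu_*$, one may take $P=1$.*

*(b) If $\mu<\mu_*$, no decoder recovers the labels of an i.i.d. $\mathcal N(0,1/R)$ matrix. The same holds for every admissible matrix whose labeled mutual information is at least $(\mathcal I_1-o(1))RM$.*

*(c) Some admissible matrix and decoder achieve $\limsup\mathbb E\mathcal E<1$ if and only if $C>0$.*

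The Lipschitz assumption holds for bounded, Gaussian and Bernoulli–Gaussian priors.

**Theorem 2 (optimal error for the Gaussian prior).** *Consider Regime A with $p=\mathcal N(0,1)$. Put $\vartheta=\min(1,\delta)$ and*

$$D_*=1-\vartheta+\frac{\vartheta}{\Lambda_*},\qquad \Lambda_*=\min\Big\{1+\frac{\delta}{\vartheta\sigma^2},\ e^{2\delta C_+/\vartheta}\Big\}.$$

*Every admissible matrix and decoder satisfy $\liminf\mathbb E\mathcal E\ge D_*$. For every $\varepsilon>0$, some admissible matrix and decoder achieve $\limsup\mathbb E\mathcal E\le D_*+\varepsilon$ in time $O(N^2\ln N)$.*

The first entry of the minimum gives the labeled optimum. For example, at 30 dB and $\delta=5$, the shuffle asymptotically costs nothing once $\mu\ge0.39$.

**Theorem 3 (few measurement vectors).** *Consider Regime B with $p=(1-d)p_0+dq$, where $0<d\le1$, $p_0$ has finite support, and $q$ has a bounded density. Assume $\delta\neq d$. Call $\gamma>0$ achievable if some admissible matrix and decoder give $\mathcal E\le N^{-2\gamma/M}$ with high probability. Put*

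$$\gamma_*=\begin{cases}\min\{\beta,\ \delta(\beta-1)/d\},&\delta>d\text{ and }\beta>1,\\0,&\text{otherwise.}\end{cases}$$

*No $\gamma>\gamma_*$ is achievable, and every $\gamma\in(0,\gamma_*)$ is achievable in polynomial time. If $\delta(1-1/\beta)>d$, a polynomial-time decoder and an admissible matrix give $\mathcal E=O(\sigma^2)$ with high probability.*

Thus the shuffle raises the sampling rate for stable recovery from the information dimension $d$ to $d/(1-1/\beta)$.

### Notation

Rows are written as column vectors, and $y_i$ is row $i$ of $AX+W$ before shuffling. "With high probability" means with probability tending to one. For random quantities, $o(\cdot)$ is meant in probability. Matrix errors $o(1)$ are in operator norm. The letter $c$ denotes a small positive constant that may change between occurrences.

Running times count real arithmetic operations and evaluations of $\eta_\lambda$. The decoder knows all randomness used to build $A$. We repeatedly use the fact that a ball of radius $\rho\sqrt k$ in $\mathbb R^k$ has volume at most $(2\pi e\rho^2)^{k/2}$.

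### D. Outline

Section II proves the converse statements. Section III presents the decoder used in all three theorems. Section IV analyzes its state evolution and completes Theorem 1. Section V completes Theorems 2 and 3. Two auxiliary lemmas are proved in the appendices.

## II. Unlabeled compressed sensing as a communication problem

### A. An information bound

**Lemma 1.** *Let $C_N=\frac12\ln(1+\sigma^{-2})-(\ln N)/M$. In both regimes, uniformly over deterministic matrices satisfying a given admissibility bound,*

$$I(X;Y)\le NM(C_N)_++o(N\ln N).$$

*Proof.* Put $t=\ln N$, and let $v_i$ be the rows of $V=AX$. Let $\mathsf n$ and $\mathsf g$ be the densities of $\mathcal N(0,\sigma^2I_M)$ and $\mathcal N(0,(1+\sigma^2)I_M)$. Define $f(y)=N^{-1}\sum_i\mathsf n(y-v_i)$. Bounding a sum over permutations by a sum over all maps gives

$$p(Y\mid V)\le\frac{N^N}{N!}\prod_jf(Y_j)\le e^N\prod_j f(Y_j).$$

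Round $v_i$ to the nearest point $\bar v_i$ of $(\sigma/\sqrt M)\mathbb Z^M$. Then $\|v_i-\bar v_i\|\le\sigma/2$. The coordinates of $v_i$ have bounded variance, so the entropy of $\bar v_i$ is $O(M\ln(2+\sqrt M/\sigma))=O(t\ln t)$.

Let $S$ contain each index independently with probability $t^{-1/2}$. Then $\Xi=(S,(\bar v_i)_{i\in S})$ has entropy $o(Nt)$. The function

$$Q(y)=\tfrac12\mathsf g(y)+\frac1{2N}\sum_{i\in S}\mathsf n(y-\bar v_i)$$

is a sub-probability density determined by $\Xi$. Therefore

$$I(X;Y)\le o(Nt)+I(V;Y\mid\Xi)\le o(Nt)+N\,\mathbb E\Gamma,\qquad \Gamma=\ln\frac{f(y)}{Q(y)},$$

where $y=v_{i_*}+w$, the index $i_*$ is uniform, and $w\sim\mathsf n$.

We always have

$$\Gamma\le\ln2+\frac M2\ln(1+\sigma^{-2})+\frac{\|y\|^2}{2(1+\sigma^2)},$$

and the right side has $L^2$ norm $O(t)$. It thus suffices to show that $\Gamma\le M(C_N)_++o(t)$ with high probability.

Given $(V,y)$, the index $i_*$ has law $\omega_i=\mathsf n(y-v_i)/(Nf(y))$. Call $i$ *heavy* if $\omega_i\ge t^{-2}$. Call it *light* if it is not heavy and $\|y-v_i\|\le\sigma t^{2/3}$. Since $M=O(t)$, the index $i_*$ is heavy or light with high probability.

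If $i_*$ is heavy, then $f(y)\le t^2\mathsf n(w)/N$, so

$$\Gamma\le\ln(2t^2)+MC_N+\frac{\|y\|^2}{2(1+\sigma^2)}-\frac{\|w\|^2}{2\sigma^2}.$$

Given $i_*$ alone, the last difference has mean at most $o(M)$ and variance $O(M)$. This gives the required bound.

For the other case, let $\bar\omega$ be the total weight of the light indices. The probability that $i_*$ is light and $\bar\omega<t^{-1/2}$ is at most $t^{-1/2}$.

Suppose $\bar\omega\ge t^{-1/2}$. The weight of the light indices in $S$ has mean $t^{-1/2}\bar\omega\ge1/t$, and its variance is at most $t^{-2}$ times its mean. By Chebyshev's inequality, it is at least $1/(2t)$ with probability at least $1-4/t$.

Every light index satisfies $\mathsf n(y-\bar v_i)\ge e^{-t^{2/3}}\mathsf n(y-v_i)$. Hence $Q(y)\ge e^{-t^{2/3}}f(y)/(4t)$, and $\Gamma\le o(t)$. ∎

The bound equals $(\delta C_++o(1))RM$ in Regime A and $(\delta(\beta-1)_++o(1))R\ln N$ in Regime B. In the rest of this section, all information quantities are conditional on $A$.

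### B. Converses in Regime A

*Theorem 1(b).* If the labels are recovered, Fano's inequality applied to each row gives $H(U\mid Y)=o(N\ln N)$. Consequently,

$$I(X;AX+W)\le I(X;Y)+H(U\mid Y)\le(\delta C_++o(1))RM.$$

This is impossible for the stated matrices, because $\mu<\mu_*$ implies $\mathcal I_1>\delta C_+$. Zeroing the Gaussian matrix on its exceptional event changes its normalized information by $o(1)$, by uniform integrability.

*Necessity in Theorem 1(c).* If $C\le0$, then $I(X;Y)=o(RM)$. The rate-distortion function of $p$ is positive at every distortion below 1. Hence $\liminf\mathbb E\mathcal E\ge1$.

*Lower bound in Theorem 2.* Put $k=\min(N,R)$, and choose a $k$-dimensional subspace containing the rows of $A$. The component of $X$ orthogonal to it is independent of $Y$. It contributes $1-k/R$ to the error.

Within the subspace, the error per coordinate has two lower bounds. Revealing $U$ and applying Jensen's inequality to the eigenvalues of $A^\top A$ gives $(1+\|A\|_F^2/(k\sigma^2))^{-1}$. The Gaussian rate-distortion bound gives $\exp(-2I(X;Y)/(kM))$. Admissibility and Lemma 1 now yield $D_*$.

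### C. Converse in Regime B

Suppose $\gamma$ is achievable, and put $a=N^{-\gamma/M}\to0$. Let $\mathcal T$ record which entries of $X$ were drawn from $q$, together with the values of all other entries.

With high probability, there are $k=(d+o(1))RM$ continuous entries. Given $\mathcal T$, their density is at most $\|q\|_\infty^k$. Any ball of radius $a\sqrt{RM}$ therefore has conditional probability at most

$$(O(1)a)^k=\exp\big(-(d\gamma+o(1))R\ln N\big).$$

Fano's inequality gives

$$I(X;Y\mid\mathcal T)\ge(d\gamma-o(1))R\ln N.\tag2$$

The left side is at most $I(X;Y)$, so Lemma 1 gives $d\gamma\le\delta(\beta-1)_+$.

Next, reveal $U$. A column with $j$ continuous entries then yields information at most

$$\frac j2\ln\Big(1+\frac{\operatorname{Var}(q)\|A\|_F^2}{j\sigma^2}\Big).$$

This expression is concave in $j$. Averaging and summing over columns bounds the left side of (2) by $(d\beta+o(1))R\ln N$. Hence $\gamma\le\beta$.

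Finally, suppose $\delta<d$, and reveal both $\mathcal T$ and $AX$. The linear map from the $k$ continuous entries to $AX$ has a kernel of dimension $k_0\ge k-NM\ge cRM$. The estimate depends on these entries only through their component orthogonal to the kernel.

Integrate first along the kernel, and then over its orthogonal complement. This gives

$$\mathbb P\big(\mathcal E\le a^2,\ \|X\|_F^2\le2RM\mid\mathcal T\big)\le e^{O(RM)}a^{k_0}\to0 .$$

So no positive exponent is achievable. This proves the converse in Theorem 3.

## III. The predict-and-match algorithm

The rows are arranged in layers. Rows already identified are used to predict the next layer, and the predictions are matched to the unused observations. To start the process, the matrix turns a small part of the signal into a known random codebook.

### A. The sensing matrix

Put $r=\lceil\ln^2N\rceil$ and $R_0=\lceil\sqrt R\rceil$. Let $G\in\mathbb R^{r\times R}$ have i.i.d. $\mathcal N(0,1/R_0)$ entries in its first $R_0$ columns and zeros elsewhere. Put $H=GX$.

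The *header* of $A$ contains $j\lfloor N/r^3\rfloor$ copies of row $j$ of $G$, for $j=1,\dots,r$. It has $o(N)$ rows.

The *body* consists of $L$ layers of $n$ rows each, where $L$ is constant. Fewer than $L$ rows are left over, and they are set to zero. Row $i$ of layer $l$ is

$$a_i=a_i^0+\alpha_l\,G^\top\xi_i/\sqrt r,$$

where the $\xi_i\sim\mathcal N(0,I_r)$ are independent. The data rows $a_i^0$ and the amplitudes $\alpha_l$ are specified later. Thus

$$y_i=\alpha_ls_i+z_i,\qquad s_i=H^\top\xi_i/\sqrt r,\qquad z_i=X^\top a_i^0+w_i .$$

We call $s_i$ the *pilot* of row $i$.

Let $X_0$ consist of the first $R_0$ rows of $X$. Since $M\ll r\ll R_0$, standard covariance estimates show that $GG^\top$, $X_0^\top X_0/R_0$ and $H^\top H/r$ are all $I+o(1)$. Moreover, $\|\xi_i\|^2=(1+o(1))r$ uniformly in $i$. Hence the pilot part of $a_i$ has norm $\alpha_l+o(1)$. Given $(X,G)$, the pilots are i.i.d. $\mathcal N(0,I+o(1))$.

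Each of our designs has the following property.

**(G)** There is a $\sigma$-field $\mathcal G$ that determines $H$ and is independent of the noise. On a $\mathcal G$-measurable event of high probability, the body rows $y_i$ are conditionally jointly Gaussian. Each has covariance at least $(\sigma^2+1/5)I$, and each is conditionally independent of all but $O(1)$ other rows.

**Lemma 2.** *Under (G), in either regime, one can compute from $Y$, in time $N(\ln N)^{O(1)}$, estimates satisfying $\max_i\|\tilde s_i-s_i\|=o(\sigma)$.*

The proof is in Appendix A.

### B. The decoder

The decoder is specified by a radius $\rho$, sets $\mathcal S_l\subset\mathbb R^M$, and predictors $\mathcal P_l$. The predictor $\mathcal P_l$ maps data for layers $1,\dots,l-1$ to predicted data for layer $l$.

> **Algorithm 1.** Compute the pilot estimates $\tilde s_i$. Then, for $l=1,\dots,L$:
>
> 1. Set $\tilde y_i=\alpha_l\tilde s_i+\mathcal P_l(\tilde z)_i$ for each index $i$ of layer $l$.
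> 2. Join $i$ to each unused observed row $y\in\mathcal S_l$ with $\|y-\tilde y_i\|\le\rho\sqrt M$.
> 3. Choose any maximal matching in this graph, and mark its rows as used.
> 4. Set $\tilde z_i=y-\alpha_l\tilde s_i$ if $i$ is matched to $y$, and $\tilde z_i=0$ if $i$ is unmatched.

Apart from the predictors, this takes time $O(N^2M)$. The matching enforces both the row and the column constraint on $U$, which [1] handles with two coupled denoisers.

### C. Control of matching errors

An *error* is a body index that is not matched to its own row. Let $\hat y_i=\alpha_ls_i+\mathcal P_l(z)_i$ be the ideal prediction, computed from the true pilots and correctly labeled data.

**Lemma 3.** *Suppose the layers before $l$ contain $o(N)$ errors. Suppose also that, for some $\zeta>0$ possibly depending on $N$:*

*(a) All but $o(N)$ indices $i$ of layer $l$ satisfy*

$$y_i\in\mathcal S_l,\qquad\|y_i-\hat y_i\|\le(\rho-\zeta)\sqrt M,\qquad\|\tilde y_i-\hat y_i\|\le\zeta\sqrt M.$$

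*(b) Only $o(N)$ pairs $(i,j)$, with $i$ in layer $l$ and $j\ne i$ in a layer $\ge l$, satisfy $y_j\in\mathcal S_l$ and $\|y_j-\hat y_i\|\le(\rho+\zeta)\sqrt M$.*

*Then layer $l$ contains $o(N)$ errors.*

*Proof.* Consider an incorrect edge of the matching. Either it meets an exceptional index from (a), or it meets an unused row outside layers $l,\dots,L$, or it is counted in (b). There are $o(N)$ vertices of the first two kinds, and each meets at most one matching edge. So the matching has $o(N)$ incorrect edges.

Only $o(N)$ rows of layer $l$ were used earlier. By (a), all but $o(N)$ correct edges are therefore present in the graph. By maximality, each is selected unless it meets an incorrect matching edge. Each incorrect edge blocks at most two correct ones. ∎

In Regime A, the critical prediction variance is

$$\varphi_*=(1+\sigma^2)e^{-2/\mu}=\sigma^2e^{2C}.$$

**Lemma 4.** *In Regime A, fix $0<\varphi<\varphi_*$, and let $\zeta>0$ be sufficiently small in terms of $(\varphi,\sigma,\mu)$. Suppose there are constants $\kappa_l\in[1-\zeta,1]$ such that:*

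*(i) With high probability, each $\mathcal P_l$ is $O(1)$-Lipschitz in Frobenius norm.*

*(ii) All but $o(N)$ body rows satisfy $\|y_i-\hat y_i\|^2\le(\varphi+o(1))M$.*

*(iii) Property (G) holds. Given $\mathcal G$, the rows of layer $l$ are centered, with covariance $(\kappa_l+\sigma^2)I+o(1)$.*

*(iv) For $i$ in layer $l$ and $j\ne i$ in a layer $l'\ge l$, the vectors $y_j$ and $\hat y_i$ are independent given $\mathcal G$. For each $i$, there may be $O(1)$ exceptions $j$, all with $\kappa_{l'}\neq\kappa_l$.*

*Then, for suitable $\rho$ and $\mathcal S_l$, Algorithm 1 recovers the labels and $\sum_i\|\tilde z_i-z_i\|^2=o(NM)$.*

*Proof.* Take $\rho=\sqrt\varphi+2\zeta$ and

$$\mathcal S_l=\big\{y:\ \big|\|y\|^2/M-\kappa_l-\sigma^2\big|\le\zeta_1\big\}.$$

Choose the constant $\zeta_1\in(0,\zeta]$ so that shells with different $\kappa_l$ are disjoint. Each body row lies in its own shell with probability $1-o(1)$.

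Since $M\asymp\ln N$, all observed rows and pilots have norm $O(\sqrt M)$ with high probability. Thus $o(N)$ earlier errors perturb the data by $o(NM)$ in squared Frobenius norm. By (i) and Lemma 2, $\sum_i\|\tilde y_i-\hat y_i\|^2=o(NM)$ over the current layer. Together with (ii), this gives condition (a) of Lemma 3.

On $\mathcal S_l$, the conditional density of any body row is at most $(2\pi e(1+\sigma^2))^{-M/2}e^{O(\zeta)M}$. By the volume bound, an independent pair is counted in condition (b) with probability at most

$$\Big(\frac{\varphi}{1+\sigma^2}\Big)^{M/2}e^{O(\zeta)M}\le N^{-1-c}.$$

Each of the $O(N)$ exceptional pairs is counted with probability $o(1)$, because it requires a row to lie in a wrong shell. Markov's inequality gives (b). Induction over the $L$ layers completes the proof. ∎

## IV. State evolution

We now prove Theorem 1(a). Since $\delta C=\frac\delta2\ln(\varphi_*/\sigma^2)$, we can fix $\varphi<\varphi_*$ with

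$$\mathcal I_P<\tfrac\delta2\ln(\varphi/\sigma^2).\tag3$$

### A. The coupled design

Choose a large integer $\Delta$, and put

$$K=\Delta^2,\qquad L=K+\Delta-1,\qquad\delta'=\delta K/L.$$

Split the last $R-R_0$ coordinates into $K$ blocks of size $n'$, discarding fewer than $K$ coordinates. Then $n/n'\to\delta'$. Discarded coordinates and the first $R_0$ coordinates are estimated by zero.

The data matrix $A^0$ has independent centered Gaussian entries. In layer $l$ and block $k$, their variance is $\delta'\Omega_{lk}/n$, where

$$\Omega_{lk}=(P/\Delta)\,\mathbf 1\{k\le l<k+\Delta\}.$$

All other entries are zero. Put $\alpha_l^2=1-\sum_k\Omega_{lk}$. The data and pilot parts have disjoint supports, so the matrix is admissible. When $P=1$, only the $2(\Delta-1)$ boundary layers carry pilots.

### B. State evolution equations

Suppose the first $m$ layers are labeled. Starting from $\psi_k^0=1$, define

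$$\varphi_l^t=\sigma^2+\sum_k\Omega_{lk}\psi_k^t,\qquad\lambda_k^t=\delta'\sum_{l\le m}\frac{\Omega_{lk}}{\varphi_l^t},\qquad\psi_k^{t+1}=\operatorname{mmse}(\lambda_k^t).\tag4$$

For one column $z$ of labeled data, start from $x^0=0$ and $u^{-1}=0$, and run

$$u_i^t=\mathbf 1\{l\le m\}\,\frac{z_i-(A^0x^t)_i+(\varphi_l^t-\sigma^2)u_i^{t-1}}{\varphi_l^t},\qquad x_j^{t+1}=\eta_{\lambda_k^t}\Big(x_j^t+\frac{((A^0)^\top u^t)_j}{\lambda_k^t}\Big).\tag5$$

Here $i$ lies in layer $l$ and $j$ lies in block $k$. Blocks $k>m$ are estimated by zero.

We use [14, Theorem 1]. It states that generalized AMP obeys its state evolution at every fixed iteration, for Gaussian matrices with block-constant variances and Lipschitz block-dependent denoisers. It requires a base matrix with unit column sums and positive row sums.

Apply it to the first $\min(m,K)$ blocks and all layers meeting them, after dividing the measurements by $\sqrt{\delta'P}$. The base matrix is the corresponding part of $\Omega/P$. Use the linear output denoiser of (5), which is zero on layers $l>m$. The conclusion is that, for each fixed $t$,

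$$\frac1{n'}\sum_{j\in\text{block }k}(x_j^t-x_j)^2\longrightarrow\psi_k^t\quad\text{in probability}.\tag6$$

### C. Threshold saturation

**Lemma 5.** *For every $\varepsilon>0$ and all sufficiently large $\Delta$, there is $t_0$ with the following properties. For each $m<L$, recursion (4) satisfies $\varphi_{m+1}^{t_0}<\varphi$. For $m=L$, it satisfies $\max_k\psi_k^{t_0}\le\psi_P+\varepsilon$.*

*Proof.* Define the nonincreasing, right-continuous function

$$h(x)=\frac{\delta'P}{\sigma^2+Px}\,\mathbf 1\{\sigma^2+Px<\varphi\}.$$

We first study a comparison system on the integers. Set $\chi_k^t=\psi_P$ for $k\le0$, and $\chi_k^0=1$ for $k\ge1$. For $k\geq1$, update by

$$\bar\chi_l^t=\frac1\Delta\sum_{k=l-\Delta+1}^l\chi_k^t,\qquad\tau_k^t=\frac1\Delta\sum_{l=k}^{k+\Delta-1}h(\bar\chi_l^t),\qquad\chi_k^{t+1}=\max\{\psi_P,\operatorname{mmse}(\tau_k^t)\}.$$

The update preserves order, so $\chi_k^t$ is nonincreasing in $t$ and nondecreasing in $k$. By right-continuity, its limit $(\chi_k)$ is a fixed point. Put $\chi_\infty=\lim_k\chi_k$.

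If $\chi_k>\chi_{k-1}$, then $\chi_k=\operatorname{mmse}(\tau_k)$. By concavity of $I$, the supremum defining $J(\chi_k)$ is attained at $\tau_k$. Thus

$$J(\chi_{k-1})-J(\chi_k)\ge\tfrac12\tau_k(\chi_k-\chi_{k-1}).$$

Summing over $k$ and exchanging two nonnegative sums gives

$$J(\psi_P)-J(\chi_\infty)\ge\frac12\sum_{l\ge1}h(\bar\chi_l)(\bar\chi_l-\bar\chi_{l-1})\ge\frac12\int_{\psi_P}^{\chi_\infty}h(x)\,dx-\frac{h(0)}{2\Delta}.$$

The last step holds because $h$ is monotone and the increments of $\bar\chi_l$ are at most $1/\Delta$. Since $\delta'=\delta-O(1/\Delta)$, we obtain

$$\frac\delta2\ln\frac{\min\{\sigma^2+P\chi_\infty,\varphi\}}{\sigma^2}+J(\chi_\infty)\le\mathcal I_P+O(1/\Delta).$$

We have $J\ge0$. For large $\Delta$, inequality (3) therefore forces

$$\sigma^2+P\chi_\infty<\varphi.\tag7$$

It follows that $\Phi_P(\chi_\infty)\le\mathcal I_P+O(1/\Delta)$. As $\Phi_P$ is lower semicontinuous on $[0,1]$, we get $\chi_\infty\le\psi_P+\varepsilon/2$ for large $\Delta$.

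Now fix $m$. Recursion (4) decreases to a fixed point $(\psi_k,\varphi_l,\lambda_k)$. Suppose either that $m=L$, or that $m<L$ and $\varphi_{m+1}\ge\varphi$. We claim that $\psi_k\le\chi_k^t$ for all $t$ and $1\le k\le K$.

The claim holds at $t=0$. If it holds at time $t$, then $\varphi_l\le\sigma^2+P\bar\chi_l^t$, and hence $h(\bar\chi_l^t)\le\delta'P/\varphi_l$ for $l\le L$. When $m<L$, monotonicity in $l$ also gives $h(\bar\chi_l^t)=0$ for all $l>m$. In either case $\tau_k^t\le\lambda_k$, which proves the claim at time $t+1$.

For $m<L$, the claim contradicts (7), so in fact $\varphi_{m+1}<\varphi$. For $m=L$, it gives $\psi_k\le\psi_P+\varepsilon/2$. A sufficiently large $t_0$ serves all of the finitely many values of $m$. ∎

### D. Proof of Theorem 1(a) and sufficiency in (c)

Given the first $m$ layers, run $t_0$ iterations of (5) on every column. Project each $n'\times M$ block of the result, in Frobenius norm, onto the convex set of matrices with operator norm at most $2\sqrt{n'}$. Call the result $\hat X^{(m)}$, and define

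$$\mathcal P_l(z)_i=(\hat X^{(l-1)})^\top a_i^0.$$

We verify Lemma 4 with $\kappa_l=1$ and $\mathcal G=\sigma(X,G)$.

With high probability, $\|A^0\|=O(1)$ and each block of $X$ satisfies $X_k^\top X_k/n'=I+o(1)$. The first bound makes $\hat X^{(m)}$ and $\mathcal P_l$ Lipschitz in the data, which gives (i). The second gives (iii), since the body rows are independent given $\mathcal G$.

The prediction $\hat y_i$ uses only earlier layers, $a_i^0$ and $\xi_i$. Thus (iv) holds without exceptions.

On the event that $\|A^0\|$ is bounded, the errors in (6) are uniformly integrable. The columns are identically distributed, so (6) also holds after averaging over the $M$ columns. The projection cannot increase the error, because $X_k$ belongs to the convex set with high probability.

Condition on $X$ and on the earlier layers. For $i$ in layer $l$, the vector $y_i-\hat y_i$ is centered Gaussian with covariance

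$$\sigma^2I+\sum_k\frac{\delta'\Omega_{lk}}n\,(X_k-\hat X_k^{(l-1)})^\top(X_k-\hat X_k^{(l-1)}).$$

Its operator norm is $O(1)$ because of the projection. By Lemma 5, its trace is at most $(\varphi+o(1))M$. Since $M\to\infty$, this proves (ii).

Lemma 4 now shows that the labels are recovered. Output $\hat X^{(L)}$, computed from $\tilde z$. By Lipschitz continuity and Lemma 5, its error is at most $\psi_P+\varepsilon+o(1)$. The projection makes the error uniformly integrable, so the bound also holds in expectation. There are $O(1)$ AMP iterations in total, each costing $O(NRM)$. This proves (a).

If $C>0$, then $\mathcal I_P\le\frac\delta2\ln(1+P/\sigma^2)<\delta C$ for small $P$. Since $\psi_P<1$, part (a) gives sufficiency in (c). ∎

## V. Optimal sensing matrices

### A. Tight frames with predictable rows

An optimal matrix should be equally informative in all directions, while each row remains predictable from earlier rows. The next lemma provides both properties.

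**Lemma 6.** *Let $\theta\in(0,1]$ and $\Lambda>1$. Let $K,\Delta$ be positive integers, and put $L=\lceil(K+\Delta)/\theta\rceil$. There are $b_1,\dots,b_L\in\mathbb R^K$ such that the matrices $T_l=I+\sigma^{-2}\sum_{j\le l}b_jb_j^\top$ satisfy*

$$T_L=\Lambda I,\qquad\frac{\det T_l}{\det T_{l-1}}\le\Lambda^\theta,\qquad\|b_l\|^2\le\sigma^2(\Lambda-1)\min\{1,\theta\Lambda^{1/\Delta}\}.$$

*Proof.* Put $f(x)=\Lambda^{\min\{1,\,x_+/\Delta\}}$. Prescribe the eigenvalues of $T_l$ as

$$\nu_k^l=f(\theta l-k+1),\qquad 1\le k\le K.$$

They all equal 1 at $l=0$ and all equal $\Lambda$ at $l=L$. Since $\theta\le1$, they interlace: $\nu_k^l\ge\nu_k^{l-1}\ge\nu_{k+1}^l$. Every such interlacing spectrum is realized by a positive semidefinite update of rank at most one [22, Section 4.3]. This constructs the $b_l$.

For almost every $x$, at most $\Delta$ of the functions $f(x-k+1)$ have nonzero derivative. Hence $\sum_k(\ln f)'(x-k+1)\le\ln\Lambda$, and

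$$\sum_kf'(x-k+1)\le\frac{\ln\Lambda}{\Delta}\sum_{j=1}^\Delta\Lambda^{j/\Delta}\le\Lambda^{1/\Delta}(\Lambda-1).$$

Integrating over $[\theta(l-1),\theta l]$ bounds the increments of $\ln\det T_l$ and $\operatorname{tr}T_l$. The trace increment equals $\|b_l\|^2/\sigma^2$. Finally, $b_lb_l^\top\preceq\sigma^2(T_L-I)$ gives the other norm bound. ∎

Arrange the body into $n$ *groups*, each containing one row from every layer. Group $v$ measures $F_vX$, for a matrix $F_v\in\mathbb R^{K\times R}$, through the data rows $a^0_{v,l}=F_v^\top b_l$. Use the Kalman predictor

$$\mathcal P_l(z)_v=\sigma^{-2}\sum_{j<l}(b_l^\top T_{l-1}^{-1}b_j)\,z_{v,j}.$$

Its error has the form $(F_vX)^\top e_l+\sum_{j\le l}c_{lj}w_{v,j}$, with deterministic coefficients. Computing the variance when $F_vX$ is standard Gaussian shows that

$$\|e_l\|^2+\sigma^2\sum_jc_{lj}^2=\sigma^2+b_l^\top T_{l-1}^{-1}b_l=\sigma^2\frac{\det T_l}{\det T_{l-1}}\le\varphi:=\sigma^2\Lambda^\theta.\tag8$$

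In particular, the vector of prediction weights has norm at most $\sqrt\varphi/\sigma$.

### B. The Gaussian prior: achievability in Theorem 2

If $C\le0$, output zero. Otherwise, take $\theta=\vartheta/\delta$ and $1<\Lambda<\Lambda_*$. Then $\varphi<\varphi_*$ and $\theta\sigma^2(\Lambda-1)<1$. Choose $\Delta$ so large that Lemma 6 gives $\max_l\|b_l\|<1$.

Let the $F_v$ select disjoint sets of $K$ coordinates, avoiding the first $R_0$. This is possible for large $N$, because $nK/R\to\delta K/L<\vartheta\le1$.

For small $\zeta$, put

$$\kappa_l=1-l\zeta/L,\qquad\alpha_l^2=\kappa_l-\|b_l\|^2.$$

The resulting matrix is admissible.

Take $\mathcal G=\sigma(X_0,G)$. Given $\mathcal G$, the groups are independent and Gaussian, and condition (iii) of Lemma 4 holds. Conditions (i) and (ii) follow from (8). The exceptions in (iv) are the later rows of the same group, and these have different values of $\kappa_l$. Thus Lemma 4 applies.

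Estimate $F_vX$ by $(\sigma^2\Lambda)^{-1}\sum_lb_l\tilde z_{v,l}^\top$, and estimate all other coordinates by zero. With the true data, this is the posterior mean, whose error per measured coordinate is $1/\Lambda$. The estimator is Lipschitz, so

$$\mathcal E\to1-\frac{\delta K}L\Big(1-\frac1\Lambda\Big).$$

Projecting onto the Frobenius ball of radius $2\sqrt{RM}$ gives the same upper bound in expectation. Let $K\to\infty$, so that $\delta K/L\to\vartheta$, and then let $\Lambda\uparrow\Lambda_*$. ∎

### C. Few measurement vectors: achievability in Theorem 3

In Regime B, even $o(N)$ matching errors could dominate the target error. We remove them with the following labeled scheme, constructed in Appendix B.

**Lemma 7.** *Let $p$ be as in Theorem 3, and let $\delta_0>d$. There are a random matrix $F$ with at most $\delta_0R$ rows, each of norm at most one, a polynomial-time decoder, and a constant $c_0>0$ with the following property.*

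*With probability $1-e^{-cR}$ over $F$ and $x\sim p^{\otimes R}$, simultaneously for all $e,f,E$ with*

$$\|e\|\le E\le c_0\sqrt R,\qquad\|f\|_0\le c_0R,$$

*the decoder maps $(Fx+e+f,E)$ to an estimate satisfying $\|\hat x-x\|=O(E)$.*

Assume $\delta>d$ and $\beta>1$. Fix $0<\gamma\le\beta$ with $\gamma<\delta(\beta-1)/d$. We prove that $\mathcal E=O(N^{-2\gamma/M})$ with high probability. Since $N^{1/M}\to\infty$, this implies all achievability statements of Theorem 3.

*Design.* Choose $\theta\in(d/\delta,1)$ with $\theta\gamma<\beta-1$, and choose $\delta_0\in(d,\theta\delta)$. Take $\Delta=1$, and take $K$ so large that $\delta K/L>\delta_0$. Pad the matrix $F$ of Lemma 7 with zero rows, and split it into $n$ matrices $F_v$ of $K$ rows each. Set

$$\Lambda=\frac{N^{2\gamma/M}}{4K},\qquad\alpha_l=\frac12.$$

Then $\|a^0_{v,l}\|^2\le K\sigma^2\Lambda\le1/4$, so the matrix is admissible. Property (G) holds with $\mathcal G=\sigma(X,G,F)$, by the randomness of the pilots.

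*Matching.* Put $\epsilon=(\beta-1-\theta\gamma)/2>0$. Use

$$\mathcal S_l=\mathbb R^M,\qquad\rho=N^{-(1+\epsilon)/M},\qquad\zeta=\rho/2.$$

For large $N$, we have $\sigma\le\sqrt\varphi\le N^{-(1+2\epsilon)/M}=o(\rho)$.

By (8), $\mathbb E\|y_i-\hat y_i\|^2\le K\varphi M=o(\rho^2M)$. In a group with no earlier error, Lemma 2 and the bound on the prediction weights give $\|\tilde y_i-\hat y_i\|=o(\sqrt\varphi)$. If earlier layers contain $o(N)$ errors, only $o(N)$ groups are excluded. Markov's inequality therefore gives condition (a) of Lemma 3.

For $j\ne i$, the pilot $s_j$ is conditionally independent of $(\hat y_i,z_j)$. Its conditional density is at most $O(1)^M$. Each pair is thus counted in condition (b) with probability at most

$$(O(1)\rho)^M=N^{-1-\epsilon+o(1)},$$

where we used $M=o(\ln N)$. Induction with Lemma 3 shows that all but $o(N)$ groups are matched without error.

*Estimation.* Estimate $F_vX$ by least squares:

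$$\frac1{\sigma^2(\Lambda-1)}\sum_lb_l\tilde z_{v,l}^\top .$$

This linear map has operator norm $1/(\sigma\sqrt{\Lambda-1})$. With high probability, every column of $W$ has norm at most $\frac32\sigma\sqrt N$, and the pilot errors are $o(\sigma)$ per row. Hence every column of the resulting estimate of $FX$ has the form $Fx+e+f$, where

$$\|e\|\le E:=2\sqrt{N/(\Lambda-1)}=o(\sqrt R),\qquad\|f\|_0=o(R).$$

Here $f$ is supported on the groups that contain an error. Apply Lemma 7 to all $M$ columns, using a union bound. This gives $\mathcal E=O(E^2/R)=O(N^{-2\gamma/M})$. ∎

## VI. Conclusion

With designed matrices and i.i.d. signals, logarithmically many measurement vectors suffice to approach labeled performance efficiently at any fixed SNR, for the priors of Theorem 1. With fewer vectors, Theorem 3 gives the exact trade-off among sampling rate, SNR and error exponent.

The results are asymptotic and concern recovery of almost all labels. They do not analyze the particular iteration of [1], and they give no efficient decoder for an uncoupled i.i.d. matrix. For non-Gaussian priors at fixed SNR, we have not determined the least error over all sensing matrices.

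## Appendix A: Proof of Lemma 2

Call two observed rows *neighbors* if their squared distance is at most $\tau M$. Take $\tau=2\sigma^2+1/10$ in Regime A and $\tau=\sigma$ in Regime B. We use the Chernoff bound $(xe^{1-x})^{M/2}$ for the lower tail of $\chi_M^2/M$ at $x<1$, and for its upper tail at $x>1$.

Two noisy copies of the same header row differ by $\mathcal N(0,2\sigma^2I)$. They fail to be neighbors with probability at most $N^{-c}$. In Regime B, this follows from $(O(1)\sigma)^{M/2}=N^{-\beta/2+o(1)}$.

Consider any other pair, excluding the leftover rows and the $O(1)$ dependent partners of each row. On an event of high probability, its difference is conditionally Gaussian with covariance at least $(2\sigma^2+1/5)I$. For two different header rows, this follows by conditioning on $X$. For pairs involving a body row, it follows from (G). By Anderson's inequality and the Chernoff bound, such a pair is a neighbor pair with probability at most $N^{-c}$.

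Draw $r^4$ observed rows uniformly at random as probes. With high probability, every header cluster contains a probe and no leftover row is drawn. By Markov's inequality and a union bound, the following also holds with high probability:

- The neighborhood of each header probe differs from its cluster in at most $N^{1-c/2}$ rows.
- The neighborhood of each body probe has at most $N^{1-c/2}$ rows.

Divide each neighborhood size by $\lfloor N/r^3\rfloor$ and round. The result identifies the cluster of a header probe, and is zero for a body probe.

Estimate row $j$ of $H$ by the coordinatewise median of a neighborhood identified with cluster $j$. By the Dvoretzky–Kiefer–Wolfowitz inequality, all $rM$ empirical noise distribution functions in the true clusters are within $N^{-1/3}$ of the Gaussian one. The fraction of added or missing rows is polynomially small. Hence every median has error $O(\sigma N^{-c})$, after decreasing $c$.

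Put $\tilde s_i=\tilde H^\top\xi_i/\sqrt r$. Its error is $O(\sqrt{rM}\,\sigma N^{-c})=o(\sigma)$, uniformly in $i$. ∎

## Appendix B: Proof of Lemma 7

Put $\varepsilon=(\delta_0-d)/3$. We combine short blocks, decoded by exhaustive search, with a few dense checks.

*Dense checks.* Let $\Psi$ have $m_1=\lfloor\varepsilon R\rfloor$ rows and i.i.d. $\mathcal N(0,1/m_1)$ entries. For sufficiently small $\nu>0$, the matrix $[\Psi\ \ I]$ has restricted isometry constant at most $1/3$ at order $8\nu R$, with probability $1-e^{-cR}$ [23].

Under this condition, basis pursuit denoising recovers every $4\nu R$-sparse vector, with error at most a constant times a supplied bound on the noise norm [24]. With the same probability bound, $\|\Psi\|=O(1)$. A constant multiple of $\Psi$ thus has rows of norm at most one, and we include these rows in $F$. On the exceptional event, set them to zero.

*Short blocks.* Choose a large constant $n_0$, and put $m_0=\lceil(d+\varepsilon)n_0\rceil\le(d+2\varepsilon)n_0$. Consider the vectors in $\mathbb R^{n_0}$ with at most $m_0-1$ coordinates outside the support of $p_0$. They form a finite union of affine spaces $\mathcal A_j$, each of dimension at most $m_0-1$. For large $n_0$, a block drawn from $p^{\otimes n_0}$ lies in this union with probability at least $1-\nu/2$.

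Let $\Theta\in\mathbb R^{m_0\times n_0}$ be Gaussian. For fixed $x\notin\mathcal A_j$, it is almost surely injective on $\operatorname{span}(\mathcal A_j-x)$, whose dimension is at most $m_0$. Thus $\Theta x\notin\Theta\mathcal A_j$.

By Fubini's theorem, we can fix $\Theta$ so that this holds for almost every block $x$ and all $j$ with $x\notin\mathcal A_j$. We may also require $\Theta$ to be injective on the direction space of each $\mathcal A_j$. Scale it to have row norms at most one.

Call a block *regular* if it lies in $\bigcup_j\mathcal A_j$ and

$$\operatorname{dist}(\Theta x,\Theta\mathcal A_j)>\tau\quad\text{whenever }x\notin\mathcal A_j .$$

For a sufficiently small constant $\tau>0$, a block is regular with probability at least $1-\nu$.

Measure each full block of the signal with $\Theta$. Together with the dense checks, this uses at most $\delta_0R$ rows.

*Decoding.* Decode each block by least squares over $\bigcup_j\mathcal A_j$. Suppose a regular block has measurement error of norm $b\le\tau/2$. The minimizer then lies in some $\mathcal A_j$ with $\operatorname{dist}(\Theta x,\Theta\mathcal A_j)\le2b\le\tau$. Hence $x\in\mathcal A_j$, and the estimation error is $O(b)$.

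By Hoeffding's inequality, irregular blocks contain at most $2\nu R$ coordinates, with probability $1-e^{-cR}$. At most $c_0R$ blocks meet the support of $f$. At most $4c_0^2R/\tau^2$ blocks contain a part of $e$ with norm above $\tau/2$.

For small $c_0\le\nu$, the combined estimate $\tilde x$ therefore satisfies

$$x-\tilde x=u+u',\qquad\|u\|_0\le3\nu R,\qquad\|u'\|=O(E).$$

The fewer than $n_0$ leftover coordinates are included in $u$.

Rescale the dense measurements and subtract $\Psi\tilde x$. The result is $\Psi u+f'+e'$, where $\|f'\|_0\le\nu R$ and $\|e'\|=O(E)$, with a known constant. Basis pursuit denoising for $[\Psi\ \ I]$ returns $\hat u$ with $\|\hat u-u\|=O(E)$. Output $\tilde x+\hat u$. ∎

## References

[1] M. Akrout, A. Mezghani, and F. Bellili, "Unlabeled compressed sensing from multiple measurement vectors," arXiv:2406.08290.

[2] J. Unnikrishnan, S. Haghighatshoar, and M. Vetterli, "Unlabeled sensing with random linear measurements," *IEEE Trans. Inf. Theory*, 2018.

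[3] A. Pananjady, M. J. Wainwright, and T. A. Courtade, "Linear regression with an unknown permutation: Statistical and computational limits," arXiv:1608.02902.

[4] L. Lufkin, Y. Wu, and J. Xu, "Sharp information-theoretic thresholds for shuffled linear regression," arXiv:2402.09693.

[5] D. Hsu, K. Shi, and X. Sun, "Linear regression without correspondence," *NeurIPS*, 2017.

[6] H. Zhang and P. Li, "Sparse recovery with shuffled labels: Statistical limits and practical estimators," arXiv:2303.11233.

[7] H. Zhang, M. Slawski, and P. Li, "The benefits of diversity: Permutation recovery in unlabeled sensing from multiple measurement vectors," arXiv:1909.02496.

[8] X. Niu, T. Schramm, and J. Xu, "High-dimensional Procrustes matching via tree counts," arXiv:2607.08538.

[9] D. Huang, A. Jiao, S. Li, and Z. Li, "Graph matching in random geometric graphs I: Efficient algorithms," arXiv:2610.16675.

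[10] Z. Li, "A computational transition for detecting multivariate shuffled linear regression by low-degree polynomials," arXiv:2504.03097.

[11] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, 2012.

[12] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, 2012.

[13] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," arXiv:1112.0708.

[14] P. Pascual Cobo, K. Hsieh, and R. Venkataramanan, "Bayes-optimal estimation in generalized linear models via spatial coupling," arXiv:2309.08404.

[15] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, 2014.

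[16] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *PNAS*, 2019.

[17] I. Shomorony and R. Heckel, "Capacity results for the noisy shuffling channel," arXiv:1902.10832.

[18] J. Liu and N. Raviv, "The capacity of the noisy torn paper channel and the noisy shuffling channel," arXiv:2610.19300.

[19] V. K. Amalladinne, J.-F. Chamberland, and K. R. Narayanan, "A coded compressed sensing scheme for unsourced multiple access," *IEEE Trans. Inf. Theory*, 2020.

[20] S. S. Blackman, *Multiple-Target Tracking with Radar Applications*. Artech House, 1986.

[21] J. Cahill, M. Fickus, D. G. Mixon, M. J. Poteet, and N. Strawn, "Constructing finite frames of a given spectrum and set of lengths," *Appl. Comput. Harmon. Anal.*, 2013.

[22] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

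[23] J. N. Laska, M. A. Davenport, and R. G. Baraniuk, "Exact signal recovery from sparsely corrupted measurements through the pursuit of justice," *Asilomar Conf. Signals, Systems and Computers*, 2009.

[24] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math.*, 2008.
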